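# THE SPECTRAL EDGE PICKS THE REPRESENTATION: A TRACY–WIDOM SELECTION LAW FOR GROUP COMPOSITION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how often training selects each irreducible representation of a large symmetric or alternating group. The setting is a two-layer quadratic network trained on the multiplication table at small logit scale, with separate or degree-matched normalization. Each neuron then ends on the Fourier sector whose own matrix equation blows up first. We prove that in a real or complex sector of dimension $d$ this blow-up time tends to a universal constant, with Tracy–Widom fluctuations of order $d^{-2/3}$. All large sectors are therefore tied to first order, and the fluctuations decide.

For $S_n$ and $A_n$ this gives an explicit limit law, carried by Young diagrams with finitely many boxes outside the first row or column. On $A_n$ the standard representation is selected with limiting probability $1-F_1(0)\approx0.168$, where $F_1$ is the GOE Tracy–Widom distribution function, although it starts with a fraction $2(n-1)^2/n!$ of the expected squared norm. As a consequence, $O(n^4\log n)$ randomly initialized neurons learn every entry of the multiplication table of $S_n$ or $A_n$.

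## 1 INTRODUCTION

Train a neuron on a group's multiplication table from a random start, and it settles on one irreducible representation. With what probability does it settle on each? For Abelian groups of odd order the answer is uniform (He et al., 2026). For symmetric groups, experiments find a few small representations that vary with the seed (Chughtai et al., 2023).

Anonymous (2026) found the deterministic rule. Under degree-matched normalization every sector has a *clock*, the blow-up time of its own equations, and the earliest clock wins. That paper also identifies the endpoint law inside each sector, and observes that symmetry leaves the weights between sectors undetermined. We compute these weights for $S_n$ and $A_n$ as $n\to\infty$.

**Alternating groups: two natural guesses fail.** A real sector of dimension $d$ starts with a fraction $d^2/|G|$ of the expected squared norm, which suggests that a huge representation wins. Its largest objective value is proportional to $d^{-1/2}$, which suggests that the smallest one does. Call $n-\max(\lambda_1,\lambda_1')$ the *level* of a Young diagram $\lambda$, where $\lambda_1$ and $\lambda_1'$ are the lengths of its first row and column. A fixed level $k$ has dimension of order $n^k$. On $A_n$ the level of the winner has the following limit law.

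| level | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| probability | 0.168 | 0.256 | 0.244 | 0.199 | 0.096 | 0.036 |

The winner thus has polynomial dimension, yet about five neurons in six miss the global maximum.

**Fluctuations break a tie.** Every large sector has nearly the same clock $T_*$, and a real one is earlier than $T_*$ with probability tending to $1-F_1(0)$. The deviations have size $d^{-2/3}$, so an early sector at one level beats all sectors at higher levels. The winner lies in the lowest level that contains an early sector.

The main work is the limit theorem for one clock (Theorem 3.1). The selection law (Theorem 4.1) and the width bound (Theorem 5.1) follow from it.

## 2 The model and its clocks

Let $N=|G|$. The width-$M$ network has logits
$$z_k^{(g,h)}=\frac{s^3}{M}\sum_{m=1}^M(c_m)_k\,(a_{m,g}+b_{m,h})^2,\qquad a_m,b_m,c_m\in\mathbb R^G,$$
and is trained by cross entropy (CE) on all pairs $(g,h)$ with label $gh$. As $s\downarrow0$, after a change of time, each neuron independently ascends $N^{-2}\sum_{g,h}a_gb_h(c_{gh}-\bar c)$, where $\bar c$ is the mean of $c$. This is the *leading flow*.

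We allow two normalizations. The first puts $a,b,c$ on three round unit spheres, as in He et al. (2026). The second puts $(a,b)$ on one unit sphere with metric weight $\omega=2$; there we write $a,b$ for $\sqrt2a,\sqrt2b$. Initialization is uniform on the spheres and independent across neurons.

A *sector* is a nontrivial irreducible unitary representation $\rho$, taken together with its conjugate. Its dimension is $d_\rho$. We set $\beta=1$ for real type, with a real basis, and $\beta=2$ for complex type. We use three results of Anonymous (2026).

**(F1) Clocks** (Theorem 3.1, Appendices C.7–C.8). Put $\hat a_\rho=\sum_ga_g\rho(g)^*$. Let $T_\rho\in(0,\infty]$ be the forward lifetime of
$$X'=(YZ)^*,\qquad Y'=(ZX)^*,\qquad Z'=(XY)^* \tag{1}$$
started at $(\hat c_\rho^{\,*},\hat b_\rho,\hat a_\rho)$. Almost surely the leading flow converges to a state supported on one sector, the unique minimizer of $T_\rho$.

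**(F2) Endpoints** (Proposition F.6 and its proof). Given that a real or complex sector $\rho$ wins, the endpoint is
$$(a_g,b_h,c_k)=\sqrt{\beta d_\rho/N}\ \operatorname{Re}\big(q^*\rho(g)p,\ p^*\rho(h)r,\ q^*\rho(k)r\big),$$
with $p,q,r$ independent uniform unit vectors in $\mathbb R^{d_\rho}$ or $\mathbb C^{d_\rho}$.

**(F3) Exact CE** (Proposition D.4, Corollary F.5 and their proofs). Fix $G$ and $M$. As $s\downarrow0$, the time-changed exact-CE flow converges to the leading flow on bounded time intervals. For almost every start, its endpoint sector labels equal the leading ones for all small $s$.

If the coordinates of $a,b,c$ were independent $\mathcal N(0,1/N)$, the initial blocks would be independent *Ginibre matrices*: their entries would be independent centered real or complex Gaussians of variance $1/d_\rho$.

## 3 The law of a single clock

Let $F_1$ and $F_2$ be the Tracy–Widom laws, the limits of $d^{2/3}(\lambda_{\max}-2)$ for GOE and GUE matrices with off-diagonal variance $1/d$ (Tracy & Widom, 1996; Anderson et al., 2010).

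**Theorem 3.1** (Clocks have Tracy–Widom fluctuations). *There are universal constants $T_*,\sigma\in(0,\infty)$ with the following properties. For the lifetime $T$ of (1) in dimension $d$, put*
$$\chi=\sigma^{-1}d^{2/3}\log(T_*/T).$$

*(i) If $X,Y,Z$ start as independent real ($\beta=1$) or complex ($\beta=2$) Ginibre matrices, then $\chi$ converges in law to $F_\beta$ as $d\to\infty$.*

*(ii) There are universal $C,d_0$ such that $\mathbb P[\chi\ge x]\le Ce^{-x}$ for all $d\ge d_0$ and $x\ge0$. This holds for Ginibre data, and for every real or complex sector of every finite group under uniform initialization.*

The constants are defined in (7) and (12). The proof has four steps.

**The clock is an eigenvalue.** There is a compact operator $\mathcal K$, real-linear in the initial matrices, whose largest positive eigenvalue is $1/T$. The traces of its powers are averages of matrix words over a random 3-coloring of a cycle, so they have nonnegative coefficients (Appendix A).

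**Positivity forces a square-root edge.** The coloring is finitely dependent. This gives a Perron–Frobenius theorem for the large-$d$ limit, and with it a square-root singularity at $T_*$ (Appendix B).

**High traces match the Gaussian ensembles.** At powers of order $d^{2/3}$, the coloring affects the smoothed traces only through $T_*$ and $\sigma$ (Appendix C).

**The edge is real.** The operator is not self-adjoint, and only real eigenvalues cause blow-up. Conservation laws of (1) show that the limiting edge spectrum is real (Appendix D).

## 4 Which representation wins

Put $\theta=F_1(0)\approx0.8319$. Let $\mathsf p(k)$ count the partitions of $k$, and let $f^\nu$ count the standard tableaux of shape $\nu$. For $\nu\vdash k\ge1$ and $m\in\{1,2\}$ define
$$\pi^{(m)}_\nu=\theta^{\,m(\mathsf p(1)+\dots+\mathsf p(k-1))}\int_0^\infty\ \prod_{\nu'\vdash k}F_1\big((f^{\nu'}/f^\nu)^{2/3}x\big)^m\ \frac{\mathrm dF_1(x)}{F_1(x)}. \tag{2}$$
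Let $\pi_0\in(0,1)$ be the probability that the scalar system (1), started at three independent standard real Gaussians, blows up before $T_*$.

**Theorem 4.1** (The selection law). *As $n\to\infty$, the sector selected by the leading flow has the following limit law.*

*(i) On $A_n$, the restriction of $(n-|\nu|,\nu)$ is selected with probability tending to $\pi_\nu^{(1)}$.*

*(ii) On $S_n$, the sign representation is selected with probability tending to $\pi_0$. Each of $(n-|\nu|,\nu)$ and its transpose is selected with probability tending to $(1-\pi_0)\pi_\nu^{(2)}$.*

*In both cases the limits sum to one, so the convergence holds in total variation.*

The standard representation has limiting probability $1-\theta$ on $A_n$ and $(1-\pi_0)(1-\theta^2)/2$ on $S_n$. On $A_n$ the level exceeds $k$ with limiting probability $\theta^{\mathsf p(1)+\dots+\mathsf p(k)}$, which gives the table in Section 1. By (F3), the same laws hold for exact-CE endpoint labels when $s\downarrow0$ before $n\to\infty$. Appendix E.1 gives the proof.

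## 5 How many neurons learn the whole table?

The sign representation detects only parity, and a neuron in a huge representation contributes almost no margin. Theorem 4.1 puts a constant fraction of the neurons in a representation that is both small and faithful.

**Theorem 5.1** (Polynomial width suffices). *There are constants $C,n_0$ such that the following holds for $G=S_n$ or $A_n$, $n\ge n_0$ and $M\ge Cn^4\log n$. With probability at least $1-1/|G|$, the endpoint of the leading flow gives $gh$ the strictly largest logit for every pair $(g,h)$. From each such initialization, exact-CE flow reaches perfect accuracy at a finite time for all sufficiently small $s$.*

This width is polylogarithmic in $|G|$. Appendix E.2 gives the proof.

## 6 Related Work

**Selection.** He et al. (2026) prove convergence to a single representation and obtain the population law in the Abelian case. The closest work is Anonymous (2026), whose clocks and conditional endpoint law are our starting point. Marchetti et al. (2026) rank representations by the global maximum of a utility, in a squared-loss model at vanishing initialization, and obtain an order from low to high dimension. Theorem 4.1 measures basins of attraction, and gives every fixed level a positive share.

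**Integrability and colorings.** System (1) is a reduction of Nahm's equations (Hitchin, 1983) and of the system $u'=v^2$, $v'=u^2$ of Mikhailov & Sokolov (2000). Its integrability is classical, as is the idea of linearizing Lax equations by a $\bar\partial$ problem (Zakharov & Manakov, 1985). Appendix A derives the form we need. The coloring that appears there is the necklace coloring of Holroyd et al. (2018), the cyclic version of the 2-dependent 3-coloring of Holroyd & Liggett (2016). Lemma A.2 is an operator form of their finite dependence.

**Edge universality.** Comparing high traces with those of the Gaussian ensembles is the method of Soshnikov (1999). The reduction to trivalent diagrams follows Kontsevich (1992), Okounkov (2000) and Feldheim & Sodin (2010). Liu & Zou (2026) carry it out for products of real Ginibre matrices, with explicit tree and edge generating functions. Alt et al. (2020) treat correlated Hermitian matrices through the stability operator of a Dyson equation, and square-root singularities of finite positive systems are standard (Flajolet & Sedgewick, 2009). These results do not cover $\mathcal K$, which is not self-adjoint and has infinite-dimensional coefficients.

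## 7 Limitations

*Normalization.* Under ordinary joint normalization, $\omega=1$, sectors do not race independently (Anonymous, 2026), and the selection law remains open. We do not treat quaternionic sectors, which $S_n$ and $A_n$ do not have.

*Constants and rates.* We have no closed form for $T_*$, $\sigma$ or $\pi_0$; the law for $A_n$ involves none of them. No rate in $n$ is proved, so the table is not a prediction for small groups.

*Regime.* Training uses the full table, and the threshold on $s$ depends on $n$, $M$ and the start. Theorem 5.1 counts neurons, each with $3|G|$ weights, and its exponent is not claimed to be optimal.

## 8 Conclusion

Large sectors reach blow-up at almost the same time, and the order in which they do so is governed by the soft edge of random matrix theory. For symmetric and alternating groups this determines every limiting selection probability. It also shows that training finds enough small representations to compute the group law at width polynomial in $n$.

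## A The clock as an eigenvalue

Throughout, $\mathfrak S_p$ is the Schatten class with norm $\|\cdot\|_p$, and $\|\cdot\|$ is the operator norm.

### A.1 Words and the operator

There are three *colors* $1,2,3$. When $i,j,k$ denote colors together, they are distinct. A *letter* is an ordered pair $\alpha=ij$, with reverse $\bar\alpha=ji$. A word is a *path* if consecutive letters match, and we then write it by its colors. Thus $iji$ is a *backtrack*, of length two, and $ijki$ is a *triangle*.

Put $H_{12}=X$, $H_{23}=Y$, $H_{31}=Z$ and $H_{ji}=H_{ij}^*$. Then (1) reads $H_{ij}'=H_{ik}H_{kj}$.

Let $\mu_1=1-z$, $\mu_2=z$, $\mu_3=-1$ and $q_i=\mu_j\mu_k$. Let $\varepsilon$ be antisymmetric with $\varepsilon_{12}=\varepsilon_{23}=\varepsilon_{31}=1$. Then
$$\mu_1+\mu_2+\mu_3=0,\qquad \mu_j(z)\mu_i(y)-\mu_i(z)\mu_j(y)=\varepsilon_{ij}(z-y). \tag{3}$$
On the unit disc $\mathbb D$, with area normalized to one, let $(\mathcal Cg)(z)=\int g(y)(z-y)^{-1}\mathrm dy$. Fix measurable square roots of the $q_i$. On $\mathcal H=\mathbb C^3\otimes L^2(\mathbb D)$, with matrix units $E_{ij}$, define
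$$K_{ij}=\varepsilon_{ij}E_{ij}\otimes\sqrt{q_i}\,\mathcal C\sqrt{q_j},\qquad \mathcal K=\sum_\alpha K_\alpha\otimes H_\alpha,\qquad p_k=\operatorname{Tr}\mathcal K^k\quad(k\ge3).$$
Write $K_x$ and $H_x$ for products along a word $x$; $K_x=0$ unless $x$ is a path. Transposes refer to the bilinear form $\sum_i\int f_ig_i$, so that $K_\alpha^{\mathsf T}=K_{\bar\alpha}$.

The operator $\mathcal C$ is a compression of convolution on a torus by a function in $L^{3/2}$. By Hausdorff–Young it lies in $\mathfrak S_3$, and its bounded truncations converge to it there. The same holds for the kernel $|z-y|^{-1}$. Hence traces of three or more factors equal the corresponding cyclic integrals, which converge absolutely.

The *necklace* of length $k\ge3$ starts as a uniformly random proper coloring of a triangle. One repeatedly chooses a uniform gap and inserts the color that differs from both neighbors. At length $k$ the result is read from a uniform starting bead. Its law is invariant under reversal and under permutations of the colors.

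**Lemma A.1** (Spectral formula). *For $|x|=k\ge3$, $\operatorname{Tr}K_x$ is the probability that the necklace of length $k$ reads $x$. Let $\lambda_j$ be the nonzero eigenvalues of $\mathcal K$ at time zero, with algebraic multiplicity. They form a conjugation-invariant multiset, and*
$$p_k(H(t))=\sum_j\Big(\frac{\lambda_j}{1-t\lambda_j}\Big)^k\qquad(0\le t<T). \tag{4}$$
*Moreover, $1/T$ is the largest positive $\lambda_j$, or zero if there is none.*

*Proof.* Define block matrices with zero diagonal by
$$L_{ij}(z)=\varepsilon_{ij}q_i(z)H_{ij},\qquad B_{ij}(z)=\varepsilon_{ij}\mu_k'\mu_j(z)H_{ij}.$$
We have $\varepsilon_{ik}\varepsilon_{kj}=1$, and $\mu_iq_i$ does not depend on $i$. Hence the diagonal blocks of $[B,L]$ vanish, and
$$[B,L]_{ij}=q_i(\mu_i\mu_j'-\mu_i'\mu_j)H_{ik}H_{kj}=\varepsilon_{ij}q_iH_{ik}H_{kj}.$$
So $\partial_tL=[B,L]$. Put
$$W_k(L_1,\dots,L_k)=\int_{\mathbb D^k}\frac{\operatorname{tr}L_1(z_1)\cdots L_k(z_k)}{(z_1-z_2)\cdots(z_k-z_1)},$$
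so that $p_k=W_k(L,\dots,L)$.

The polynomial $\int(L(z)-L(y))(z-y)^{-1}\mathrm dy$ is affine, with the same coefficient of $z$ as $B$. Thus $\mathcal CL$ differs from $U=(\mathcal C1)L-B$ by a constant, and partial fractions give
$$\int\frac{L(z_2)\,\mathrm dz_2}{(z_1-z_2)(z_2-z_3)}=\frac{U(z_1)-U(z_3)}{z_1-z_3}.$$
Integrating out one variable and using cyclicity,
$$p_{k+1}=W_k([L,U],L,\dots,L)=W_k([B,L],L,\dots,L)=\tfrac1k\,\partial_tp_k. \tag{5}$$
For $k=3$ the denominator is the Vandermonde determinant, and the coefficient matrix of $q_1,q_2,q_3$ has determinant one. Antisymmetrizing gives weight $1/6$ to each of the six triangles, so $p_3=\operatorname{Re}\operatorname{tr}XYZ$.

The derivation of (5) uses only cyclicity of the trace, so it holds for formal cyclic words. There $k^{-1}\partial_t$ is insertion into a uniform gap. Since $\operatorname{Tr}K_x$ is invariant under rotation, it is the necklace law. Reversal symmetry then makes every $p_k$ real.

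Lidskii's theorem gives $p_k=\sum_j\lambda_j^k$. By (5), the two sides of (4) have the same Taylor series, so they agree until $T$ or the first positive pole. The right side has a pole at each $1/\lambda_j$, whose leading coefficient records the multiplicity. This proves conjugation invariance and shows that $T$ is at most the first positive pole. Conversely, each of $\|X\|_2^2,\|Y\|_2^2,\|Z\|_2^2$ has derivative $2p_3$, so there is no blow-up before that pole. □

### A.2 Finite dependence

**Lemma A.2** (Three steps have rank one). *Let $K=\sum_\alpha K_\alpha$. There is a vector $\xi=\xi_1+\xi_2+\xi_3$, with $\xi_i$ in color block $i$, such that $K^3=\Pi:=\xi\xi^{\mathsf T}$, $\xi_i^{\mathsf T}\xi_i=1/3$ and $K\xi=\xi$.*

*Proof.* The blocks of $K^3$ are
$$\Pi_{ii}=K_{ijki}+K_{ikji},\qquad \Pi_{ij}=K_{ijij}+K_{ikij}+K_{ijkj}. \tag{6}$$
Remove the outer factors $\sqrt q\,\mathcal C$ and $\mathcal C\sqrt q$. By (3), and because $q_j+q_k=-\mu_i^2$, the remaining kernels are
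$$\varepsilon_{jk}\frac{q_j(z)q_k(y)-q_k(z)q_j(y)}{z-y}=\mu_i(z)\mu_i(y),$$
$$-\varepsilon_{ij}\frac{(q_j+q_k)(z)\,q_i(y)+q_j(z)q_k(y)}{z-y}=\mu_i(z)\mu_j(y).$$
Take $\xi_i=\sqrt{-1}\sqrt{q_i}\,\mathcal C\mu_i$. Then $\xi_i^{\mathsf T}\xi_i=\operatorname{Tr}\Pi_{ii}=1/3$. Finally, $K$ commutes with $\Pi$, so $\xi$ is an eigenvector of $K$, with eigenvalue $\operatorname{Tr}K^4=1$. □

Put $w(x)=\xi^{\mathsf T}K_x\xi=\operatorname{Tr}K_xK^3$. This is the probability that a necklace of length $|x|+3$ begins with $x$. In particular $w\ge0$ and $w(\alpha)=1/6$. Since $K\xi=\xi$, also $w(yxy')\le w(x)$.

### A.3 Probabilities control operator norms

Let $\mathcal J$ be the span of the operators $K_y\Pi K_{y'}$. It is an ideal in the algebra of words. It contains every $\Pi_{ij}$ and $\Pi_{ii}$, because $\xi_i=\sum_jK_{ij}\xi$.

**Lemma A.3** (Domination). *For every $\eta>0$ there is $C_\eta$ such that, for all words $x$,*
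$$\operatorname{dist}(K_x,\mathcal J)\le C_\eta\eta^{|x|},\qquad \|K_x\|\le C_\eta\sum_{x=yzy'}\eta^{|y|+|y'|}w(z).$$
*For $|x|\ge3$ the second bound also holds for $\|K_x\|_1$.*

*Proof.* For an unordered pair put $C_{ij}=K_{iji}+K_{jij}-K_{kik}-K_{kjk}$. These three operators sum to zero. Also $[K_{ij},C_{ij}]=0$ and $[K_{ij},C_{jk}]=\Pi_{ij}$. So all three are central modulo $\mathcal J$, and any backtrack in a path can be moved to the front as a factor $C_{ij}$.

A path of length at least four without a backtrack begins with a triangle. By (6), reversing that triangle only changes the sign modulo $\mathcal J$, and it creates a backtrack. Every nonempty path is therefore congruent, up to sign, to a product of $r$ factors $C_{ij}$ and a path of length $|x|-2r\le3$.

Suppose the path starts at color $1$. On that block the three factors are $K_{121}$, $K_{131}$ and $-K_{121}-K_{131}$. So $K_x$ is congruent to a sum of at most $2^r$ terms $\pm K_{121}^lK_{131}^{r-l}K_y$ with $|y|\le3$. Every necklace uses three colors, so $\operatorname{Tr}K_{iji}^l=0$ for $l\ge2$. Hence the compact operator $K_{iji}$ has spectral radius zero, and its powers decay faster than any exponential. This proves the first bound.

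Choose $l$ such that each word of length $l$ has a decomposition $K_x=E_x+F_x$ with $\|E_x\|\le\eta^l$ and $F_x\in\mathcal J$. Cut a general word into blocks of length $l$ and a short remainder. Expand, and group the terms by the first and last block that contribute an $F$. Between these blocks the sum is an unexpanded $K_z$, and $\|FK_zF'\|\le C_\eta w(z)$ because $w(yzy')\le w(z)$. There are at most $|x|+1$ terms with fewer than two $F$'s, and they are covered by the decompositions with $z$ empty. For the trace norm, first split off three letters. □

## B The planar series and its square-root singularity

Let $\operatorname{nc}(x)$ count the noncrossing pairings of the positions of $x$ in which paired letters are reverses of each other. Define
$$R(t)=\sum_x\operatorname{nc}(x)t^{|x|}K_x,\qquad m(t)=\sum_x\operatorname{nc}(x)w(x)t^{|x|},\qquad T_*=\text{radius of convergence of }m. \tag{7}$$
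The Catalan bound gives $T_*\ge1/2$. With $\mathcal S(V)=\sum_\alpha K_\alpha VK_{\bar\alpha}$, splitting off the first or last outer pair gives
$$R(t)=I+t^2\mathcal S(R(t))R(t)=I+t^2R(t)\mathcal S(R(t)). \tag{8}$$

Inequalities between series of words are coefficientwise. By (6), each word of $\Pi_{ij}$ is the letter $ij$ with one backtrack attached. Therefore
$$\Pi_0:=\sum_i\Pi_{ii}=3\sum_i\Pi_{i,i+1}\Pi_{i+1,i}$$
is three times a sum of distinct words of length six, each with $\operatorname{nc}\ge1$. We always expand $\Pi_0$ in this way. Then
$$t^6\Pi_0\le3R(t),\qquad t^6R(t)\Pi_0\le3R(t). \tag{9}$$

### B.1 Convergence at the critical time

**Lemma B.1.** *We have $T_*<\infty$ and $\sum_{|x|\ge3}\operatorname{nc}(x)T_*^{|x|}\|K_x\|_1<\infty$.*

*Proof.* Let $1/4\le t<T_*$, and in this proof write $R$ for the formal series $R(t)$. Expressions $\xi^{\mathsf T}(\cdots)\xi$ are sums of nonnegative terms.

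Let $\alpha=ij$. All paths in $R$ are closed, and $\Pi_0K_{\bar\alpha}\xi=\xi_j/6$. For any series $V$ with nonnegative coefficients, (9) and (8) give
$$\xi^{\mathsf T}VRK_\alpha R\,\xi=6\,\xi^{\mathsf T}VRK_\alpha R\,\Pi_0K_{\bar\alpha}\xi\le18t^{-8}\,\xi^{\mathsf T}VR\,\xi.$$
Iterating,
$$\xi^{\mathsf T}RK_{\alpha_1}R\cdots K_{\alpha_r}R\,\xi\le C^rm(t). \tag{10}$$
In particular $m(t)^2=\xi^{\mathsf T}RK^3R\,\xi\le(6C)^3m(t)$, so $m$ is bounded on $[1/4,T_*)$. By (9), $m(t)\ge t^6/9$. Hence $T_*$ and $m(T_*)$ are finite.

Fix words $y,y'$ and consider a noncrossing pairing of $yzy'$. Mark each letter of $y$ and $y'$ as paired into $z$, or otherwise as opening or closing its pair. The marks determine the pairs outside $z$ and the sequence $\alpha_1,\dots,\alpha_r$ of letters of $z$ that are paired outside. The stretches of $z$ between those letters are paired internally. Thus (10) gives
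$$\sum_z\operatorname{nc}(yzy')w(z)T_*^{|z|}\le C^{|y|+|y'|+1}.$$
Apply Lemma A.3 with $\eta$ small enough to sum over $y$ and $y'$. □

From now on $R=R(T_*)$. On $[0,T_*]$ the operator $R(t)$ is symmetric, with inverse $I-t^2\mathcal S(R(t))$. By (8), $R(t)-I$ is continuous in $\mathfrak S_{3/2}$.

### B.2 A Perron–Frobenius theorem

Identify $\mathcal H\otimes\mathcal H$ with $\mathfrak S_2$, with $(U\otimes U')V=UVU'^{\mathsf T}$ and $\langle V,V'\rangle=\operatorname{Tr}V^{\mathsf T}V'$. Then $\mathcal S=\sum_\alpha K_\alpha\otimes K_\alpha$. For $0<t,t'\le T_*$ define the compact operators
$$\mathcal L_{t,t'}=tt'\,(R(t)\otimes R(t'))\,\mathcal S,\qquad \mathcal L=\mathcal L_{T_*,T_*}.$$
They read and produce only diagonal color blocks.

**Lemma B.2.** *The spectral radius of $\mathcal L_{t,t'}$ is at most $tt'/T_*^2$. The number $1$ is an algebraically simple eigenvalue of $\mathcal L$. It has a symmetric eigenvector $\psi$ such that, for some $c>0$, $\psi-c\Pi_0$ is an $\mathfrak S_2$-limit of nonnegative combinations of words.*

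*Proof.* Call the operators $K_y\Pi K_{y'}$ *test vectors*. The *entries* of a vector in $\mathfrak S_2$, or of an operator on it, are its pairings with test vectors. The test vectors with given $|y|$ and $|y'|$ sum to $\Pi$. So if all entries are nonnegative, the entry at $\Pi$ is the largest. Call an operator *positive* if it is a norm limit of nonnegative combinations of the $K_x\otimes K_{x'}$. Positive operators have nonnegative entries and preserve nonnegativity of the entries of a vector.

*Entries detect the spectrum.* Let $\mathcal I$ be the closure of $\mathcal J\otimes\mathcal J$. It is the closed span of the rank-one operators formed from test vectors, and an ideal in the closed algebra generated by the $K_x\otimes K_{x'}$.

The power $\mathcal L_{t,t'}^n$ is a sum of $6^n$ terms $U\otimes U'$, where $U=\prod_{l\le n}tR(t)K_{\alpha_l}$ and $U'$ is the same product at $t'$. Both factors have norm at most $C^n$. For small $\eta$, Lemma A.3 puts both within $C_\eta(2\eta T_*)^n$ of $\mathcal J$. So $\mathcal L_{t,t'}$ has spectral radius zero modulo $\mathcal I$, and its Riesz projection $P$ at any nonzero eigenvalue lies in $\mathcal I$.

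It follows that a nonzero vector $V=PV$, or a nonzero operator $\mathcal V=P\mathcal VP$, has a nonzero entry. Applying this to the leading Laurent coefficients of the resolvent shows that the spectral radius equals $\limsup_n\langle\Pi,\mathcal L_{t,t'}^n\Pi\rangle^{1/n}$.

*The radius.* Differentiating (8) as a series of words gives $tR'(t)=2\sum_{n\ge1}\mathcal L_{t,t}^nR(t)$. By (9),
$$\sum_{n\ge1}\langle\Pi,\mathcal L_{t,t}^n\Pi\rangle\le\tfrac32t^{-5}m'(t)<\infty\qquad(t<T_*).$$
So $\mathcal L_{t,t}$ has radius at most one. Isolated eigenvalues persist under perturbation, so the same holds for $\mathcal L$. Comparing entries gives the bound $tt'/T_*^2$.

The derivative of $V\mapsto V-(I-T_*^2\mathcal S(V))^{-1}$ at $R$ is $1-\mathcal L$. If it were invertible, the implicit function theorem on $I+\mathfrak S_2$ would continue $m$ analytically through $T_*$. This contradicts Pringsheim's theorem, so $1$ is an eigenvalue.

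*Simplicity.* For colors $i,j$, possibly equal, choose $k$ different from both. Then $\Pi_{ij}R=3\Pi_{ik}\Pi_{kj}R\le C\,RK_{ik}RK_{kj}R$. Since $\sum_{i,j}\Pi_{ij}\otimes\Pi_{ij}=\Pi_0\langle\Pi_0,\cdot\,\rangle$, we obtain a Doeblin minorization: for some $c>0$,
$$\mathcal L^3-c\,\Pi_0\langle\Pi_0,\mathcal L\,\cdot\,\rangle\quad\text{is positive.} \tag{11}$$

Let $\mathcal V=\lim_{\lambda\downarrow1}(\lambda-1)^l(\lambda-\mathcal L)^{-1}$ be the leading Laurent coefficient at $1$. It is positive, so $\langle\Pi,\mathcal V\Pi\rangle>0$. Since $\mathcal V^2=\mathcal V\mathcal L^3\mathcal V$, (11) gives $\langle\Pi,\mathcal V^2\Pi\rangle\ge c\langle\Pi,\mathcal V\Pi\rangle^2>0$. A pole of order $l\ge2$ would have $\mathcal V^2=0$. Hence $l=1$, and $\mathcal V$ is the Riesz projection $P$.

Put $\psi=P\Pi$. For a test vector $V$, take the largest $\vartheta\ge0$ for which $V'=PV-\vartheta\psi$ has nonnegative entries. As $V'=P\mathcal L^3V'$, (11) shows that $V'-c\langle\Pi,V'\rangle\psi$ also has nonnegative entries. Maximality forces $\langle\Pi,V'\rangle=0$, and so $V'=0$. The range of $P$ lies in the closed span of the test vectors, so $P=P^2$ has rank one.

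Transposition commutes with $\mathcal L$ and fixes $\Pi$, so $\psi$ is symmetric. The last claim follows from $\psi=\mathcal L^3P\Pi$ and (11). □

Put $\varphi=T_*^2\mathcal S(\psi)\in\mathfrak S_1$. Then $\psi=R\varphi R$ and $\langle\varphi,\mathcal LV\rangle=\langle\varphi,V\rangle$. Let $\gamma_l=\operatorname{Tr}(\varphi R)^l$. Traces of words are nonnegative, so Lemma B.2 and (9) give
$$\gamma_l\ge c_l\operatorname{Tr}(\mathcal S(\Pi_0)\Pi_0)^l=3c_l\,18^{-l}>0.$$
Rescale $\psi$ so that $\gamma_2=\langle\varphi,\psi\rangle=1$, and define
$$\sigma=\frac{\gamma_3^{1/3}}{2\gamma_1},\qquad h=\sigma d^{-2/3}. \tag{12}$$

### B.3 Expansion at the critical time

Let $\Phi(t)=\operatorname{Tr}\big(R(t)-I-t^2\mathcal S(I)\big)$. Let $\lambda(t,t')$ be the eigenvalue of $\mathcal L_{t,t'}$ near $1$.

**Lemma B.3.** *For $t=T_*e^{-\delta}$ and $t'=T_*e^{-\delta'}$, as $\delta,\delta'\downarrow0$,*
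$$1-\lambda(t,t')\sim\sqrt{2\gamma_1\gamma_3}\,\big(\sqrt\delta+\sqrt{\delta'}\big),\qquad \Phi(T_*)-\Phi(t)\sim\sigma^{-3/2}\sqrt\delta.$$

*Proof.* Put $\Delta=R-R(t)$ and $\varrho=\langle\varphi,\Delta\rangle\ge0$. We have $R(t)^{-1}-R^{-1}=T_*^2\mathcal S(R)-t^2\mathcal S(R(t))$. Multiplying by $R$ on both sides and expanding in $\mathfrak S_2$,
$$(1-\mathcal L)\Delta=2\delta\,\mathcal LR-\Delta R^{-1}\Delta+O\big(\delta^2+\delta\|\Delta\|_2+\|\Delta\|_2^3\big).$$
Since $1-\mathcal L$ is invertible on the kernel of $\langle\varphi,\cdot\,\rangle$, we get $\Delta=\varrho\psi+O(\delta+\varrho^2)$. Pairing with $\varphi$ gives $\gamma_3\varrho^2\sim2\gamma_1\delta$.

With $\varrho'$ defined from $t'$,
$$\mathcal L_{t,t'}\psi=\psi-\varrho\,\psi\varphi R-\varrho'R\varphi\psi+o(\varrho+\varrho').$$
First-order perturbation of a simple eigenvalue gives $1-\lambda\sim\gamma_3(\varrho+\varrho')$, which is the first claim.

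The resolvent identity gives
$$\Delta=T_*^2R\,\mathcal S(\Delta)R(t)+(T_*^2-t^2)R\,\mathcal S(R(t))R(t).$$
In trace norm, the first term is $\varrho\psi+o(\varrho)$, and the second differs from $(T_*^2-t^2)\mathcal S(I)$ by $O(\delta)$. Finally,
$$\gamma_1=T_*^2\operatorname{Tr}\psi\,\mathcal S(R)=\operatorname{Tr}\psi(I-R^{-1})=\operatorname{Tr}\psi-\gamma_1.$$
Hence $\Phi(T_*)-\Phi(t)\sim2\gamma_1\varrho$, which is the second claim. □

## C High traces

For Ginibre data, define a random signed measure on $(0,\infty)$ by
$$\Lambda(g)=\sum_{k\ge3}g(kh)\,\frac{T_*^k\,p_k}{k}.$$
The *reference model* has one letter $\alpha=\bar\alpha$, with $K_\alpha=1$ and $H_\alpha$ a GOE or GUE matrix. There $R(t)$ is the Catalan series, $T_*=\sigma=\varphi=1/2$, $R=2$ and $\gamma_l=1$. Lemma B.3 holds for it by direct calculation.

**Proposition C.1.** *For $g_1,\dots,g_n\in C_c(0,\infty)$, the moment $\mathbb E\prod_i\Lambda(g_i)$ converges as $d\to\infty$. Its limit is the same as in the reference model with the same $\beta$. Moreover, $\mathbb E\Lambda$ is a nonnegative measure, and $\mathbb E\Lambda([u,40u])\le C_Lu^{-3/2}$ for $h\le u\le L$.*

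*Proof.* Wick's formula writes the joint cumulant of $p_{k_1},\dots,p_{k_n}$ as a sum over connected gluings of $n$ rooted polygons with $k_1,\dots,k_n$ sides. Sides glued in opposite directions carry letters $\alpha,\bar\alpha$. For $\beta=1$, sides may also be glued in the same direction, and then carry equal letters. A lettered gluing with $V$ vertices and $E$ edges has weight $d^{V-E}\prod_i\operatorname{Tr}K_{x_i}\ge0$, where $x_i$ is the word of face $i$.

The $n$th cumulant of $\Lambda$ is therefore a sum $\sum_{r\ge-1}\kappa_{n,r}$ of nonnegative measures on $(0,\infty)^n$, indexed by $r=E-V$. We compute their Laplace transforms at $v_1,\dots,v_n>0$. This gives each side of face $i$ the weight $t_i=T_*e^{-hv_i}$, and each face the factor $1/k_i$.

*Trees ($r=-1$).* Here $n=1$. The measure $u\,\kappa_{1,-1}(\mathrm du)$ has transform
$$dh\,\Phi(t_1)=dh\,\Phi(T_*)-\sqrt{v_1}+o(1),$$
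by Lemma B.3 and $dh^{3/2}=\sigma^{3/2}$.

*One cycle ($r=0$).* Prune all trees; each corner of face $i$ then carries $R(t_i)$. What remains is a cycle of some length $l$, with two faces or, for $\beta=1$, with one. The transforms are
$$\frac2\beta\sum_l\frac1l\operatorname{Tr}\mathcal L_{t_1,t_2}^l\qquad\text{and}\qquad\sum_l\frac1{2l}\operatorname{Tr}\big(\mathsf F\mathcal L_{t_1,t_1}^l\big),$$
where $\mathsf F$ exchanges the tensor factors. In the terms with $l\le2$, faces shorter than three are omitted, and these terms are continuous at $T_*$ by Lemma B.1.

The cube $\mathcal L_{t,t'}^3$ is continuous in trace norm. Its factor $\mathcal L_{t,t'}$ has spectrum in the closed unit disc, and away from $1$ apart from $\lambda(t,t')$. Also $\mathsf F\psi=\psi$. By holomorphic functional calculus and Lemma B.3, the two transforms are
$$-\tfrac2\beta\log(\sqrt{v_1}+\sqrt{v_2})+o(1)\qquad\text{and}\qquad-\tfrac12\log\sqrt{v_1}+o(1),$$
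up to terms that do not depend on the $v_i$.

*Diagrams ($r\ge1$).* Prune all trees and suppress the vertices of degree two. This leaves a gluing $\Gamma$ with all degrees at least three. It has at most $3r$ edges, with equality exactly when it has $2r$ vertices, all trivalent. Moving each root to a corner of $\Gamma$ replaces $\prod_ik_i^{-1}$ by $\prod_il_i^{-1}$, where the $l_i$ are the face lengths of $\Gamma$.

To recover the sum over the original gluings, put $R(t_i)$ at each corner of face $i$. On an edge between faces $i$ and $j$ put
$$\mathcal E_{t_i,t_j}=t_it_j\,\mathcal S\sum_{l\ge0}\mathcal L_{t_i,t_j}^l,$$
with one tensor factor for each side. A side traversed backward reads the transpose. Then take the trace around every face.

To bound this contraction, let $\mathfrak A$ be the direct sum of $\mathfrak S_1$ and the formal span of the words of length at most two. Longer products are evaluated as operators. Multiplication and transposition are bounded on $\mathfrak A$, and so is the trace, extended by zero on short words. Lemma B.1 makes $R(t)$ continuous in $\mathfrak A$ up to $T_*$.

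If $U_1,\dots,U_4\in\mathfrak S_1$ and $\mathcal V$ is bounded, rank-one expansions show that $(U_1\otimes U_2)\mathcal V(U_3\otimes U_4)$ has norm at most $\|\mathcal V\|\prod_i\|U_i\|_1$ in the projective tensor product $\mathfrak A\hat\otimes\mathfrak A$. Apply this to $\mathcal S\mathcal L_{t,t'}^2(1-\mathcal L_{t,t'})^{-1}\mathcal L_{t,t'}^3$; the five omitted terms of $\mathcal E_{t,t'}$ are bounded. Lemmas B.2 and B.3 give, in this norm,
$$\big(\sqrt\delta+\sqrt{\delta'}\big)\,\mathcal E_{t,t'}\longrightarrow\frac{\varphi\,\langle\varphi,\cdot\,\rangle}{\sqrt{2\gamma_1\gamma_3}},\qquad \|\mathcal E_{t,t}\|\le C\delta^{-1/2}\quad(0<\delta\le1). \tag{13}$$
The value of a diagram with $E$ edges is at most $C^E$ times the product of its edge norms.

In the limit (13), each edge splits into one $\varphi$ at each end. Since $\varphi$ and $R$ are symmetric, a vertex of degree $l$ contributes $\gamma_l$. A diagram with $E<3r$ contributes $O(d^{-r}h^{-E/2})\to0$. For a trivalent diagram the constants combine to
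$$d^{-r}\gamma_3^{2r}(2\gamma_1\gamma_3h)^{-3r/2}=1.$$
Hence the transform of $\kappa_{n,r}$ tends to
$$\sum_{\Gamma\ \text{trivalent}}\ \prod_i\frac1{l_i}\ \prod_{\text{edges between faces }i,j}\frac1{\sqrt{v_i}+\sqrt{v_j}}.$$

All these calculations apply to the reference model and give the same answers. By the continuity theorem for Laplace transforms, each $\kappa_{n,r}$ has the same vague limit in both models. For $r\le0$, first multiply the measure by $1-e^{-\sum_iu_i}$, which removes the terms independent of the $v_i$.

*Summing over $r$.* A diagram with one root is encoded by the contour of a spanning tree, a pairing of its $2r+2$ remaining half-edges, and a twist for each pair. The contour is a string of length at most $6r$ in three symbols. Labels, directions and roots of the other faces have at most $C_n\prod_il_i$ choices. So $\sum_\Gamma\prod_il_i^{-1}\le C_n(Cr)^r$.

By positivity and (13), for $0<\delta\le1$,
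$$\kappa_{n,r}\big((0,L]^n\big)\le C_n\,e^{\delta nL/h}\,d^{-r}(Cr)^r\delta^{-3r/2}.$$
The left side vanishes unless $r\le nL/h$. Taking $\delta=rh/(nL)$ bounds it by $(C_{n,L}/\sqrt r)^r$, which is summable uniformly in $d$. So the cumulants converge, and with them the moments.

For the last assertion, the terms with $r\ge1$ contribute $O_L(1)$. The term with $r=0$ contributes $O(1)$, as one sees by subtracting its transforms at $v=1/(2u)$ and $v=1/u$. Trees contribute at most $Cu^{-1}dh\,\big(\Phi(T_*)-\Phi(T_*e^{-h/u})\big)\le Cu^{-3/2}$. □

## D From traces to the clock

This appendix proves Theorem 3.1. Put $z_j=h^{-1}\log(T_*\lambda_j)$, with $|\operatorname{Im}z_j|\le\pi/h$. By Lemma A.1, $\chi$ is the largest real $z_j$, or $-\infty$ if there is none.

### D.1 Counting eigenvalues near the edge

**Lemma D.1.** *For $24h\le u\le L$, and for both kinds of initial data in Theorem 3.1(ii),*
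$$\mathbb E\sum_je^{u\operatorname{Re}z_j}\le C_Lu^{-3/2}.$$

*Proof.* For $k\ge3$, Weyl's inequality gives
$$\mathbb E\sum_j|\lambda_j|^{2k}\le\mathbb E\|\mathcal K^k\|_2^2\le\sum_{x,x'}\|K_x\|_2\|K_{x'}\|_2\ \mathbb E\operatorname{tr}H_{xx'}. \tag{14}$$
The sum is over words of length $k$ for which $xx'$ is a closed path.

Gaussian data are spherical data multiplied by one independent radius per sphere, and the even moments of these radii are at least one. Expected traces of odd degree in any sphere vanish. So each spherical expected trace lies between zero and its Gaussian value, and it suffices to treat Ginibre data.

Apply Lemma A.3 to $x=y_1zy_2$ and $x'=y_3z'y_4$, and put $e=\sum_i|y_i|\le2k$. Cut the closed path $xx'$ into $e+2$ pieces: $z$, $z'$ and single letters. Inserting $\Pi_0$ after every piece gives
$$\operatorname{Tr}\prod_{\text{pieces}}\big(K_{\text{piece}}\Pi_0\big)\ge6^{-e}\,w(z)w(z')/9.$$
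Expand each $\Pi_0$ into its words. The inserted words can be paired internally without crossings, so inserting them does not decrease $\mathbb E\operatorname{tr}H$. Given the lengths $|y_i|$, the padded word determines both $xx'$ and the insertions. For fixed lengths, therefore,
$$\sum_{x,x'} w(z)w(z')\,\mathbb E\operatorname{tr}H_{xx'}\le C^{e+1}\,\mathbb Ep_{2k+6e+12}.$$
Taking $\eta$ small in Lemma A.3, (14) becomes
$$\mathbb E\sum_j|T_*\lambda_j|^{2k}\le C\sum_{e=0}^{2k}2^{-e}\,T_*^{2k+6e+12}\,\mathbb Ep_{2k+6e+12}.$$

For $3h\le u'\le L$, average over $k\in[l,2l]$ with $l=\lceil u'/h\rceil$. All indices on the right lie in $[l,40l]$. By Proposition C.1, some $k$ with $kh\in[u',4u']$ makes the left side at most $C_Lu'^{-3/2}$. Using $u'=u/8$ and $u'=u$ gives the claim for two exponents $u_1\le u\le u_2$. Conclude from $\exp(ux)\le\exp(u_1x)+\exp(u_2x)$. □

Markov's inequality with $u=1$ proves Theorem 3.1(ii).

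### D.2 Limit points

Return to Ginibre data. By Lemma D.1, the point processes $\{z_j\}$ in $\mathbb C$ are tight. Let $\mathcal Z$ be a subsequential limit. It is invariant under conjugation.

For real $g\in C_c^1(0,\infty)$ we have $\Lambda(g)=\sum_j\tilde g_d(z_j)$, where
$$\tilde g_d(z)=\sum_k\frac{g(kh)}ke^{khz}\longrightarrow\tilde g(z)=\int g(u)e^{uz}\frac{\mathrm du}u$$
locally uniformly. Let $(u_1,u_2)$ contain the support of $g$, with $u_1>0$. For $|\operatorname{Im}z|\le\pi/h$,
$$|\tilde g_d(z)|\le\frac{C}{1+|z|}\big(e^{u_1\operatorname{Re}z}+e^{u_2\operatorname{Re}z}\big).$$
This is immediate when $|\operatorname{Re}z|\ge|\operatorname{Im}z|$, and follows from summation by parts otherwise.

By Lemma D.1, points with $|z|>L$ contribute $O(1/L)$ in mean. So the variables $\Lambda(g)$ converge jointly in law to $\sum_{z\in\mathcal Z}\tilde g(z)$. Their moments of every order are bounded by Proposition C.1, and hence
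$$\mathbb E\prod_i\sum_{z\in\mathcal Z}\tilde g_i(z)=\lim_d\mathbb E\prod_i\Lambda(g_i). \tag{15}$$

### D.3 Every limit point is real

**Lemma D.2.** *Almost surely, $\mathcal Z\subset\mathbb R$.*

*Proof.* Lemma D.1 gives $\mathbb E\#\{j:\operatorname{Re}z_j\ge-x\}\le Cx^{3/2}$ for $1\le x\le1/(24h)$. The three variables
$$\max_\alpha\|H_\alpha(0)\|,\qquad\max_j(\operatorname{Re}z_j)_+,\qquad\sum_{\operatorname{Re}z_j\ge-1/(24h)}(1+|z_j|)^{-2}$$
are therefore tight, the first by the usual norm bound for Ginibre matrices. Pass to a subsequence and a Skorokhod coupling in which they and $\{z_j\}$ converge almost surely. Fix an outcome, on which constants may now depend. Choose $v>1+\sup_{d,j}(\operatorname{Re}z_j)_+$ and put $t=T_*e^{-hv}$. Then $T\ge t+ch$.

*Traces just before blow-up.* Put $\tilde H=hT_*H(t)$. For $l\ge2$, (4) gives
$$p_{2l}(\tilde H)=\sum_j\Big(\frac{he^{hv}}{e^{h(v-z_j)}-1}\Big)^{2l}\longrightarrow\sum_{z\in\mathcal Z}(v-z)^{-2l}. \tag{16}$$
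Indeed, each term is $O(|v-z_j|^{-2l})$, so the third variable above controls the tail with $\operatorname{Re}z_j\ge-1/(24h)$. The remaining terms total $O(h^4\|\mathcal K\|_3^3)=O(h^4d)\to0$.

*The matrices align.* Put $Q=XX^*$. By (1), $D=XX^*-Z^*Z$ is constant, and
$$Q''=2Z^*Y^*YZ+2XYY^*X^*+2Q^2-QD-DQ\succeq Q^2-D^2.$$
For a unit vector $\zeta$, the function $y=\zeta^*Q\zeta$ thus satisfies $y''\ge y^2-\|D\|^2$.

Suppose the solution exists on $[\tau-r,\tau+r]$. The Keller–Osserman barrier $b(x)=24r^2/(r^2-(x-\tau)^2)^2$ satisfies $b''\le b^2$ and is infinite at both ends. So $y-\|D\|-b$ has no positive maximum, and $\|Q(\tau)\|\le\|D\|+24/r^2$. The solution exists on $[-c,t+ch)$, and the same argument applies to $Y$ and $Z$. Hence
$$\|H_\alpha(\tau)\|\le\frac{C}{t-\tau+h}\qquad(0\le\tau\le t).$$

Next, $(XYZ-(XYZ)^*)'=[D,Z^*Z]$, so $XYZ-(XYZ)^*$ is $O(1/h)$ at time $t$. With the cyclic versions of these estimates, the matrices $\tilde H_\alpha$ are bounded and satisfy, in operator norm,
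$$\tilde H_{iji}=\tilde H_{iki}+O(h^2),\qquad\tilde H_{ijki}=\tilde H_{ikji}+O(h^2).$$

Let $Q_i\succeq0$ be either backtrack of $\tilde H$ at color $i$. Then $\tilde H_{ij}Q_j=Q_i\tilde H_{ij}+O(h^2)$. Move backtracks to the front and reverse triangles as in Lemma A.3. This shows that every closed path $x$ of length $2l$ from color $i$ has $\tilde H_x=Q_i^l+O(h^2)$. Averaging over the necklace,
$$p_{2l}(\tilde H)=\tfrac13\sum_i\operatorname{tr}Q_i^l+O(dh^2),\qquad dh^2\to0. \tag{17}$$

*Positivity.* The numbers $y=(v-z)^{-2}$, for $z\in\mathcal Z$, form a square-summable, conjugation-invariant multiset. By (16) and (17), $\sum_yy^2f(y)^2\ge0$ for every real polynomial $f$.

Suppose one of them, $y_0$, is not real. Choose a real polynomial $f_0$ with $f_0(y_0)\ne0$ that vanishes at all points of modulus at least $|y_0|/2$ other than $y_0$ and $\bar y_0$. Let $f(y)=y^nf_0(y)f_n(y)$, where $f_n$ is the real affine function that makes $y_0f(y_0)=\sqrt{-1}$. Its coefficients are $O(|y_0|^{-n})$. The points $y_0,\bar y_0$ contribute at most $-2$ to the sum, and the others contribute $O(4^{-n})$. This is a contradiction for large $n$.

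So every $y$ is real. Since $\operatorname{Re}(v-z)>0$, every $z$ is real. □

### D.4 Identification of the limit

In the reference model the points $z_j$ converge to the $\mathrm{Airy}_\beta$ process. This process is simple, its largest point has law $F_\beta$, and it is determinantal or Pfaffian with a locally bounded kernel (Soshnikov, 1999; Anderson et al., 2010). Lemma D.1 holds for that model because $\|\mathcal K^k\|_2^2=p_{2k}$ there. So (15) holds for it as well.

By Proposition C.1, Lemma D.2 and Fubini's theorem, $\mathcal Z$ and $\mathrm{Airy}_\beta$ have the same finite values of $\mathbb E\prod_i\sum_ze^{u_iz}$ for almost all $u_1,\dots,u_n>0$. These are the Laplace transforms of their moment measures. By convexity they are finite and continuous on the whole positive orthant, so the moment measures agree. Hadamard's inequality gives the Airy counts in bounded sets exponential moments, and therefore these measures determine the law. Thus $\mathcal Z$ is $\mathrm{Airy}_\beta$.

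In the coupling of Lemma D.2, a small disc around the largest point of $\mathcal Z$ eventually contains exactly one $z_j$. By conjugation invariance that $z_j$ is real. Since the real parts are bounded above, eventually no real $z_j$ lies to the right of the disc. So $\chi$ converges to the largest point of $\mathcal Z$. Every subsequence has a further subsequence with this property, which proves Theorem 3.1(i). □

## E Symmetric and alternating groups

### E.1 Proof of Theorem 4.1

All irreducible representations of $S_n$ are real. On $A_n$, a diagram and its transpose have the same restriction. It is irreducible unless the diagram is self-conjugate, in which case it splits into two inequivalent halves. A quaternionic constituent of a real representation has even multiplicity, so neither half is quaternionic.

For fixed $\nu\vdash k$, the hook length formula gives $d_{(n-k,\nu)}\sim f^\nu n^k/k!$. We also use the estimate
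$$\sum_{\lambda\vdash n:\ \operatorname{level}(\lambda)>k}d_\lambda^{-1}=O(n^{-k-1}) \tag{18}$$
for fixed $k$ (Liebeck & Shalev, 2004, Proposition 2.5; Gamburd, 2006, Proposition 4.2).

*Low levels.* Fix $k$. The sectors of level at most $k$ span a subspace of dimension $O(n^{2k})=o(N)$. The projection of a uniform point of the sphere onto such a subspace is within $o(1)$ in total variation of the corresponding Gaussian (Diaconis & Freedman, 1987). By Theorem 3.1(i), the variables $\chi_\rho$ at levels $1,\dots,k$ converge to independent variables with law $F_1$.

On $S_n$ the clock of the sign representation converges, independently, to the scalar Gaussian clock. That clock is homogeneous of degree $-1$ in the data and finite on an open set. So it has no atom at $T_*$, and $0<\pi_0<1$.

Call $\rho$ *early* if $T_\rho<T_*$. By (F1), the winner maximizes $\log(T_*/T_\rho)=\sigma d_\rho^{-2/3}\chi_\rho$. At level $l$ this quantity has order $n^{-2l/3}$, with a limit law that has no atom at zero. Up to an event of probability $o(1)$, if some sector of level at most $k$ is early, the best such sector lies in the lowest level containing an early one. Within a positive level it maximizes $(f^\nu)^{-2/3}\chi_\rho$. Conditioning on its value $\chi_\rho=x>0$ gives (2), with $m=1$ on $A_n$ and $m=2$ on $S_n$. On $S_n$ there is also the factor $1-\pi_0$, for the sign representation not being early.

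*High levels.* For $\eta>0$, Theorem 3.1(ii) and $e^{-x}\le x^{-3/2}$ give
$$\mathbb P\big[\log(T_*/T_\rho)\ge\eta n^{-2k/3}\big]\le C_\eta\,n^k/d_\rho.$$
By (18), the sum over all levels above $k$ is $O(1/n)$. The limiting probability that some low sector is early while none passes this threshold tends to zero with $\eta$. So high levels win with probability $o(1)$ on the event that some low sector is early.

The complement of that event has limiting probability at most $\theta^k$. Letting $k\to\infty$ gives the stated limits and shows that they sum to one. □

### E.2 Proof of Theorem 5.1

Fix $g,h$ and $k\ne gh$. For one neuron at its leading endpoint put
$$W=N^{3/2}(c_{gh}-c_k)(a_g+b_h)^2.$$
The logit margin of $gh$ over $k$ is a positive multiple of a sum of $M$ independent copies of $W$.

Use (F2). The terms containing $a_g^2$ are odd in $r$, and those containing $b_h^2$ are odd in $q$, so both have mean zero. For the cross term, $\mathbb Epp^*=I/d_\rho$ and its analogues for $q$ and $r$ give
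$$\mathbb E[W\mid\rho]=\frac{2}{\sqrt{\beta d_\rho}}\Big(1-\frac{\operatorname{Re}\operatorname{tr}\rho(ghk^{-1})}{d_\rho}\Big)\ge0.$$
A nonidentity permutation has at most $n-2$ fixed points, so for the standard representation the bracket is at least $2/(n-1)$. By Theorem 4.1, that representation wins with probability bounded below. Hence $\mathbb EW\ge cn^{-3/2}$ for large $n$, uniformly in $g,h,k$.

By (F2), the coordinates of $\sqrt Na$, $\sqrt Nb$ and $\sqrt Nc$ are sub-Gaussian with an absolute constant. Thus $\mathbb E\exp(c|W|^{2/3})\le2$. Independent copies of such a variable satisfy
$$\mathbb P\Big[\Big|\sum_{m\le M}(W_m-\mathbb EW)\Big|\ge y\Big]\le2\exp\big(-c\min\{y^2/M,\ y^{2/3}\}\big)\qquad(y\ge1)$$
(Götze et al., 2021). Take $y=M\,\mathbb EW$. If $M\ge Cn^4\log n$ with $C$ and $n$ large, the right side is at most $N^{-4}$. A union bound over $(g,h,k)$ proves the first claim.

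Strictly correct classification is an open condition on the weights and does not depend on $s$. The leading flow therefore satisfies it at some finite time. By (F3), so does exact CE at the corresponding time, for all sufficiently small $s$. □
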